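# On the price of stability in general Bayesian inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who can specify a likelihood only to within total variation distance $\epsilon$ needs a posterior that learns from the data, and whose predictions depend little on the model selected. We ask how well any updating rule can meet both demands. For $n$ i.i.d. observations on $K$ cells and models with two parameter values, the minimax value of the larger of the learning error and the instability has order

$$\min\{1,\ \epsilon+n^{-1/2}+(\epsilon w_n)^{1/2}\},\qquad w_n=\sqrt{K/n}+K/n,$$

when stability is required for every dataset. Stability of order $\epsilon$ therefore costs as many observations as estimating the whole distribution. We also find the corresponding rate for Hölder densities. If stability is required only on average, the last term improves to $\{\epsilon(\epsilon+n^{-1/2})w_{n\ell}\}^{1/3}$, where $\ell=\log(e+n\epsilon^2)$. This is sharp when $n\ge K\ell$ or $n\epsilon^2\ge K^{1/10}$. Over all densities on the line bounded by one, no rule is both uniformly accurate and uniformly stable. The upper bounds come from explicit, non-sequential posteriors, whose guarantees extend to arbitrary priors and to any model whose distances are captured by a finite partition.

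## 1 Introduction

A decision maker (DM) with prior $\pi$, likelihood model $f=\{f_\theta:\theta\in\Theta\}$ and data $x=(x_1,\dots,x_n)$ predicts the next observation using

$$m_f=\int f_\theta\,\pi_f(d\theta\mid x). \tag{1}$$

Traditionally $\pi_f$ is given by Bayes' rule. Part of $f$ records the DM's judgements, and the rest is filled in for convenience. A second model $h$, within $\epsilon$ of $f$ in total variation, might have served equally well. The DM would then like $m_f$ and $m_h$ to be close.

Jewson, Smith and Holmes (2019, 2024) proposed choosing the updating rule with this aim in mind. Their analysis leaves two questions. First, their bounds on the distance between $m_f$ and $m_h$ contain a remainder that measures misspecification and does not vanish with $\epsilon$. Can it be removed? Second, their rules that target a metric need an estimate of the data generating density, which is impractical in high dimensions. Can a different rule obtain total variation stability without paying for such an estimate?

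We answer both questions, in the minimax sense, over all updating rules.

- **The remainder cannot be removed in general.** Over the densities on $\mathbb R$ bounded by one, every rule has worst-case learning error or instability above an absolute constant, whatever $n$ and $\epsilon$ (Corollary 1).
- **It can be removed given a suitable partition.** If $K$ cells capture the distances within the model, there is a posterior whose predictive is Lipschitz in the likelihood for every dataset (Theorem 1).
- **The price is that of a density estimate.** For two-point models on $K$ cells, the best learning error of an $L$-Lipschitz rule has order $\min\{1,n^{-1/2}+w_n/L\}$, once $L$ exceeds a constant (Theorem 2). For $s$-smooth densities in dimension $p$, learning all two-point models at rate $n^{-1/2}$ forces $L\gtrsim n^{p/(4s)}$ (Theorem 3).
- **Averaging over the data changes the trade-off.** Even so, stability of order $\epsilon$ still needs about $K/(\epsilon^2\log K)$ observations (Theorems 4 and 5).

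Section 2 discusses earlier work and Section 3 constructs our posteriors. Section 4 states the results and Section 5 gives an example. All proofs are in the Appendix.

## 2 Related work

Classical Bayesian robustness concentrates on the prior. Gustafson and Wasserman (1995), for instance, showed that local sensitivity to the prior can grow polynomially in $n$. Owhadi, Scovel and Sullivan (2015) showed that Bayes' rule is brittle under total variation perturbations of the model, and suggested that learning and robustness are in conflict. Sprungk (2020) proved local Lipschitz bounds for Bayes' rule under perturbations of the log-likelihood. Results about one rule leave open whether another escapes the conflict.

The closest work is that of Jewson et al. (2019, 2024), from whom we take the neighbourhoods of models and the focus on predictives. See Jewson (2026) for a review. Baraud and Birgé (2020) and Baraud (2024) build posteriors from pairwise robust tests, without a density estimate. Their concentration results yield stability bounds through the triangle inequality, again with a misspecification remainder. We borrow their idea of comparing parameter values in pairs.

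Our rates are related to those for estimating and tolerantly testing the distance to a fixed distribution (Valiant and Valiant, 2011; Jiao, Han and Weissman, 2018; Canonne et al., 2022; Kania et al., 2025). The terms $K\epsilon/r^2$ and $K\epsilon^2/r^4$ in (6) below also occur in Canonne et al. (2022). Those problems have high-dimensional alternatives. Here the DM chooses between two known distributions, and all dependence on $K$ comes from the demand for stability. Gerber and Polyanskiy (2024) study hypotheses known through simulation, and Chakraborty, Luo and Barber (2026) study the minimax cost of stability to changes in the data.

Several of our tools are established. Clipped tests go back to Huber (1965). Moment matching by polynomial duality follows Wu and Yang (2016) and Canonne et al. (2022). A logarithmic gain in effective sample size is familiar in functional estimation (Hao and Orlitsky, 2020).

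## 3 General Bayesian updating from pairwise comparisons

An *updating rule* is any measurable map from a prior, a model and a dataset to a distribution on $\Theta$. This includes Bayes' rule, the loss-based updates of Bissiri, Holmes and Walker (2016), and updates with estimated densities or learning rates.

Write $\|\cdot\|$ for the $L_1$ norm, which is twice the total variation divergence (TVD). For models with a common parameter space and prior, put $d(f,h)=\sup_\theta\|f_\theta-h_\theta\|$. The letters $c,C$ denote positive constants that may change between lines.

Fix an integer $k\ge2$. Let $\|\cdot\|_k$ be the norm of $L_k(\pi)$ or $L_k(\pi\otimes\pi)$, and let $\mathcal Q$ be the set of distributions $q$ on $\Theta$ with $dq/d\pi\le e^k$.

A *comparison* is a measurable function $T:\Theta^2\to(0,\infty)$, bounded above and away from zero. We read $T(\theta,\theta')$ as the evidence against $\theta$ in a contest with $\theta'$. It defines a posterior $\pi_T$ through

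$$D(\theta)=\|T(\theta,\cdot)\|_k,\qquad \rho=2\inf_{q\in\mathcal Q}\int D\,dq,\qquad \pi_T(d\theta)\propto\{\rho-D(\theta)\}_+^k\,\pi(d\theta). \tag{2}$$

The threshold $\rho$ rises when all parameter values fit badly. Weights that adapt to scale in this way also underlie Lipschitz extension theorems (Lee and Naor, 2005).

We say that $T$ *separates* $f$ if $\|f_\theta-f_{\theta'}\|\le T(\theta,\theta')+T(\theta',\theta)$ for all $\theta,\theta'$.

**Lemma 1** (From comparisons to posteriors). Suppose that $T$ separates $f$. For every distribution $g$ and every $q\in\mathcal Q$,

$$\int\|f_\theta-g\|\,d\pi_T\le\int\|f_\theta-g\|\,dq+4e\int D\,dq. \tag{3}$$

For every model $h$ and every comparison $T'$,

$$\Big\|\int f_\theta\,d\pi_T-\int h_\theta\,d\pi_{T'}\Big\|\le d(f,h)+Ck\|T-T'\|_k. \tag{4}$$

## 4 Theoretical contribution

### 4.1 Notions of stability

A rule that ignores the data is stable, so stability must be assessed together with learning. Throughout, $\mathbb E_g$ denotes expectation for $n$ independent observations from $g$, and $0<\epsilon\le1$.

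**Definition 1** (The price of stability). Given a class $\mathcal G$ of distributions, consider the models $f=(f_0,f_1)\in\mathcal G^2$ with the uniform prior. The *learning error*, *conditional instability* and *average instability* of a rule are

$$\mathcal E=\sup_{f,\theta}\mathbb E_{f_\theta}\|m_f-f_\theta\|,$$

$$\mathcal I_c=\sup_{d(f,h)\le\epsilon}\ \sup_x\|m_f-m_h\|,\qquad \mathcal I_a=\sup_{d(f,h)\le\epsilon}\ \sup_{g\in\mathcal G}\mathbb E_g\|m_f-m_h\|.$$

Put $R_c(\mathcal G)=\inf\max\{\mathcal E,\mathcal I_c\}$ and $R_a(\mathcal G)=\inf\max\{\mathcal E,\mathcal I_a\}$. The infima run over all rules, which may depend on $n$, $\epsilon$ and $\mathcal G$. A rule is *$L$-Lipschitz* if $\|m_f-m_h\|\le L\,d(f,h)$ for all these models and all datasets.

Clearly $R_a\le R_c$. Lower bounds for two-point models apply to every general-purpose rule, since it must handle these models in particular.

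### 4.2 Conditions, notation and assumptions

We consider three classes:

- $\mathcal P_K$, the distributions on $K\ge2$ points;
- $\mathcal B$, the densities on $\mathbb R$ bounded by one;
- $\mathcal H$, the densities on $[0,1]^p$ in a ball of fixed positive radius about the uniform density, in the Hölder norm of order $s>0$.

Constants are absolute, except that those for $\mathcal H$ depend on $s$, $p$ and the radius. For $t>0$ write $w_t=\sqrt{K/t}+K/t$. The minimax $L_1$ error for estimating a member of $\mathcal P_K$ has order $1\wedge w_n$. We write $[z]_\sigma$ for $z$ clipped to $[-\sigma,\sigma]$.

For general models we use the following condition.

**Condition 1** (A resolving partition). The sample space is divided into $K$ cells, and a bar denotes the vector of cell probabilities. For given $A\ge1$ and $\alpha\ge0$,

$$\|f_\theta-f_{\theta'}\|\le A\|\bar f_\theta-\bar f_{\theta'}\|+\alpha\quad\text{for all }\theta,\theta'.$$

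Misspecification and prior mass enter through $\eta=\inf_{q\in\mathcal Q}\int\|f_\theta-g\|\,dq$. If the prior gives mass at least $e^{-k}$ to a ball about $g$, then $\eta$ is at most its radius. For a correctly specified two-point model, $\eta=0$ with $k=2$.

### 4.3 Stability for every dataset

Let $\hat g$ be the empirical cell frequencies. For $a,b\in\mathcal P_K$ and $L\ge1$, put $v=b-a$ and

$$W_{a,b}=\sum_{i=1}^K\operatorname{sign}(v_i)\Big[\hat g_i-\frac{a_i+b_i}2\Big]_{L|v_i|},\qquad V(a,b)=|W_{a,b}-\mathbb E_aW_{a,b}|.$$

Our first rule applies (2) to the comparison

$$T_f(\theta,\theta')=A\{V(\bar f_\theta,\bar f_{\theta'})+2w_n/L\}+\alpha. \tag{5}$$

**Theorem 1** (Stability without a remainder). Assume that:

- $\pi$ is any prior and $f$ satisfies Condition 1;
- all models are updated by (2) and (5), with the same partition and the same $A,\alpha,k,L$.

Then, for every model $h$ and every dataset,

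$$\|m_f-m_h\|\le CAkL\,d(f,h).$$

Moreover, for every $g$,

$$\mathbb E_g\int\|f_\theta-g\|\,\pi_f(d\theta\mid x)\le CA\Big(\eta+\sqrt{k/n}+\frac{w_n}L\Big)+C\alpha.$$

Nothing is assumed about $h$ or $g$. The term $w_n/L$ is what this rule pays for stability. The next result shows that every rule pays it.

**Theorem 2** (Discrete observations). For all $n$, $K$ and $\epsilon$,

$$R_c(\mathcal P_K)\asymp1\wedge\big\{\epsilon+n^{-1/2}+(\epsilon w_n)^{1/2}\big\}.$$

For $L\ge C$, the least learning error of an $L$-Lipschitz rule has order $1\wedge(n^{-1/2}+w_n/L)$.

Thus, for $C\epsilon\le r\le c$, the sample size needed to bring both errors below $r$ has order

$$\frac1{r^2}+\frac{K\epsilon}{r^2}+\frac{K\epsilon^2}{r^4}. \tag{6}$$

This gives the rate of exchange between elicitation and data. When $\epsilon$ is very small it is the cost of a simple test. When $\epsilon$ is proportional to $r$ it is $K/r^2$, the cost of estimating the distribution with no model at all. The lower bound does not rely on unusual datasets, since its proof draws the data from a correctly specified model.

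**Theorem 3** (Smooth densities). For all $n$ and $\epsilon$,

$$R_c(\mathcal H)\asymp\epsilon+n^{-1/2}+\Big(\frac{\epsilon^2}n\Big)^{s/(4s+p)}+\Big(\frac\epsilon n\Big)^{s/(2s+p)}.$$

For $L\ge C$, the least learning error of an $L$-Lipschitz rule has order

$$n^{-1/2}+(nL^2)^{-s/(2s+p)}+(nL)^{-s/(s+p)}.$$

With $L$ bounded, even choosing between two known densities proceeds at the density estimation rate $n^{-s/(2s+p)}$.

### 4.4 Stability on average

Jewson et al. (2019) suggest studying their bounds in expectation over the data. Under this weaker requirement a rule gains by checking the fit of the model, and weakening its comparisons when the fit is poor. The construction is in Section 7.3.

**Theorem 4** (A posterior that is stable on average). Let $\pi$ be any prior, and put

$$\tau=\epsilon+\sqrt{k/n},\qquad n_*=\frac nk\log\Big(e+\frac{n\epsilon^2}k\Big),\qquad r=\tau+(\epsilon\tau w_{n_*})^{1/3}.$$

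There is a rule, depending on the partition and on $A,\alpha,k,n,\epsilon$, with the following property. If $f$ satisfies Condition 1 and $d(f,h)\le\epsilon$, then for every $g$,

$$\mathbb E_g\|m_f-m_h\|\le CAkr,\qquad \mathbb E_g\|m_f-g\|\le CAr(k+\eta/\tau)+C\alpha.$$

**Theorem 5** (The price of average stability). Let $\ell=\log(e+n\epsilon^2)$. For all $n$, $K$ and $\epsilon$,

$$R_a(\mathcal P_K)\lesssim1\wedge\Big[\epsilon+n^{-1/2}+\big\{\epsilon(\epsilon+n^{-1/2})w_{n\ell}\big\}^{1/3}\Big], \tag{7}$$

$$R_a(\mathcal P_K)\gtrsim1\wedge\big(\epsilon^2w_{n\log(2+K)}\big)^{1/3}. \tag{8}$$

If $n\ge K\ell$ or $n\epsilon^2\ge K^{1/10}$, then (7) is sharp up to a constant factor.

For small $\epsilon$, it follows that $R_a$ has order $\epsilon$ precisely when $n\gtrsim K/(\epsilon^2\log K)$. At this level of stability, averaging saves only a logarithm.

**Corollary 1** (Continuous observations). For all $\epsilon$ and all $n\ge2$,

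$$R_a(\mathcal B)\ge c,\qquad R_a(\mathcal H)\gtrsim\Big(\frac{\epsilon^2\,n^{-s/(2s+p)}}{\log n}\Big)^{1/3}.$$

The class $\mathcal B$ satisfies the boundedness assumption that Jewson et al. impose on $f$, $h$ and $g$. Hence no rule that learns uniformly over this class has a total variation stability bound that depends only on $\epsilon$ and $n$ and vanishes as $\epsilon\to0$ and $n\to\infty$. The second bound shows that the curse of dimensionality persists on average, even when $g$ is smooth.

## 5 An example

Let $f$ be the Gaussian model with mean and scale in a compact rectangle, with the scale bounded away from zero. Suppose that the prior density is bounded below. Cut the line at $-1$ and $1$. The three cell probabilities determine the parameters through a smooth inverse, so Condition 1 holds with $K=3$, $\alpha=0$ and some finite $A$.

Take $L=1$ and $k=2+\lceil\log n\rceil$ in Theorem 1. If the model is correct, the posterior contracts at rate $\sqrt{\log n/n}$. Replacing the Gaussian by any $h$, such as a Student's-$t$ model with matching quartiles, moves the predictive by $O\{d(f,h)\log n\}$, whatever the data.

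This is consistent with the lower bounds, because the DM has supplied a small partition known to identify the parameters. The lower bounds measure the cost of leaving that judgement to the updating rule.

## 6 Further work

We have determined the price of conditional stability up to constants, for discrete and for Hölder classes. For average stability we have not matched the bounds for $\mathcal H$, or for $\mathcal P_K$ when both $n<K\ell$ and $n\epsilon^2<K^{1/10}$. We do not claim that the dependence on $k$ is optimal. Our posteriors are not sequentially coherent in the sense of Bissiri et al. (2016), and we have not studied their computation or numerical constants.

## 7 Appendix

We repeatedly use the following inequality, valid for nonzero vectors in any normed space:

$$\Big\|\frac u{\|u\|}-\frac{u'}{\|u'\|}\Big\|\le\frac{2\|u-u'\|}{\max(\|u\|,\|u'\|)}. \tag{9}$$

### 7.1 Proof of Lemma 1

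If $dq/d\pi\le M^k$ and $F\ge0$, Jensen's inequality gives

$$\int F\,dq\le M\|F\|_k. \tag{10}$$

Let $\phi=(\rho-D)_+$. For $q\in\mathcal Q$ we have $e\|\phi\|_k\ge\rho-\int D\,dq$, so $\|\phi\|_k\ge\rho/(2e)$. Hence $\pi_T$ is well defined and has density $u^k$, where $u=\phi/\|\phi\|_k\le2e$.

For $q\in\mathcal Q$ put $H(\theta)=\int T(\theta',\theta)\,q(d\theta')$. Minkowski's inequality gives $\|H\|_k\le\int D\,dq$. Separation and (10) give

$$\int\|f_\theta-f_{\theta'}\|\,q(d\theta')\le eD(\theta)+H(\theta). \tag{11}$$

Under $\pi_T$ we have $D\le\rho\le2\int D\,dq$, and (10) gives $\int H\,d\pi_T\le2e\|H\|_k$. The triangle inequality now proves (3).

For (4), let primes denote quantities built from $T'$. Put $\Delta=\|T-T'\|_k$ and $\bar\rho=\max(\rho,\rho')$. Then $\|D-D'\|_k\le\Delta$, and $|\rho-\rho'|\le2e\Delta$ by (10). Thus $\|\phi-\phi'\|_k\le7\Delta$, and (9) gives

$$\|u-u'\|_k\le\min\{2,\,28e\Delta/\bar\rho\}\le C\Delta/(\bar\rho+\Delta).$$

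Choose $q\in\mathcal Q$ with $\int D\,dq\le\rho$. Set $f_*=\int f_\theta\,dq$ and $F(\theta)=\|f_\theta-f_*\|\mathbf 1\{u+u'>0\}$. Wherever $u+u'>0$ we have $D\le\bar\rho+|D-D'|$. Therefore (11) gives $\|F\|_k\le C(\bar\rho+\Delta)$.

Both $u^k$ and $u'^k$ integrate to one, so we may subtract $f_*$ from $f_\theta$. The left side of (4) is then at most

$$d(f,h)+\int F\,|u^k-u'^k|\,d\pi\le d(f,h)+2ek\int F\,(u^{k-2}+u'^{k-2})\,|u-u'|\,d\pi.$$

By Hölder's inequality the last integral is at most $2\|F\|_k\|u-u'\|_k\le C\Delta$. ∎

### 7.2 Proof of Theorem 1

Write $W_{a,b}=\sum_i\psi_i(\hat g_i)$, where each $\psi_i$ is 1-Lipschitz. For $N\sim\mathrm{Bin}(n,y)$ and $N'\sim\mathrm{Bin}(n-1,y)$,

$$\frac d{dy}\mathbb E\psi_i(N/n)=n\,\mathbb E\{\psi_i((N'+1)/n)-\psi_i(N'/n)\}\in[-1,1]. \tag{12}$$

*Separation.* Suppose that $v_i>0$ and $y\in[a_i,b_i]$. Then $\psi_i$ is nondecreasing and has slope one within $Lv_i/2$ of $y$. By Markov's inequality, (12) is at least

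$$\Pr\Big(\Big|\frac{N'}n-y\Big|+\frac1n\le\frac{Lv_i}2\Big)\ge1-\frac{2(\sqrt{y/n}+2/n)}{Lv_i}.$$

Integrate over $y$, treat $v_i<0$ symmetrically, and sum over cells. Since $\sum_i\sqrt{a_i+b_i}\le\sqrt{2K}$,

$$\mathbb E_bW_{a,b}-\mathbb E_aW_{a,b}\ge\|a-b\|-4w_n/L.$$

As $W_{b,a}=-W_{a,b}$, the left side is at most $V(a,b)+V(b,a)$ for every dataset. By Condition 1, $T_f$ separates $f$.

*Stability.* The function $\operatorname{sign}(v)[z]_{L|v|}$ is $L$-Lipschitz in $v$ and 1-Lipschitz in $z$. Together with (12), this gives

$$|V(a,b)-V(a',b')|\le CL(\|a-a'\|+\|b-b'\|).$$

Thus $|T_f-T_h|\le CAL\,d(f,h)$, and (4) applies.

*Learning.* By (12), $|\mathbb E_gW_{a,b}-\mathbb E_aW_{a,b}|\le\|\bar g-a\|$. Changing one observation moves $W_{a,b}$ by at most $2/n$. McDiarmid's inequality therefore bounds the probability of a deviation $t$ from the mean by $2e^{-nt^2/2}$. Hence

$$\{\mathbb E_gV(a,b)^k\}^{1/k}\le\|\bar g-a\|+C\sqrt{k/n}.$$

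By Jensen's inequality and Fubini's theorem,

$$\mathbb E_gD(\theta)\le A\big(\|f_\theta-g\|+C\sqrt{k/n}+2w_n/L\big)+\alpha.$$

Take expectations in (3) and minimise over $q$. ∎

### 7.3 Proof of Theorem 4

The claim is trivial if $n<2k+1$. Otherwise put

$$n_0=\tfrac18\lfloor n/(2k+1)\rfloor,\qquad\omega^2=\tfrac14\log(e+n_0\epsilon^2),\qquad n_1=n_0\omega^2\asymp n_*.$$

Let $\kappa$ be the probability density proportional to $\{\sin(z/8)/z\}^8$. For a bounded 1-Lipschitz function $\psi$, define its smoothing

$$\Psi(y)=\int\psi\big((\sqrt y+z/\sqrt{n_1})^2\big)\,\kappa(z)\,dz,\qquad y\ge0. \tag{13}$$

**Lemma 2** (Smoothing and unbiased estimation). For absolute constants $C,C_0$:

1. $|\Psi'|\le C$.
2. If $\sigma\ge C_0(y/n_1+n_1^{-2})^{1/2}$ and $\psi$ has slope one within $\sigma/2$ of $y$, then $\Psi'(y)\ge1/2$.
3. There is an unbiased estimator of $\Psi(y)$ from $N\sim\mathrm{Poi}(n_0y)$, with variance at most $Ce^{2\omega^2}\min(y/n_0,\|\psi\|_\infty^2)$.

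*Proof.* The function $\kappa$ is even and entire, with

$$|\kappa(z)|+|\kappa'(z)|\le Ce^{|\mathrm{Im}\,z|}(1+|\mathrm{Re}\,z|)^{-8}.$$

With $u=\sqrt{n_1y}$ we have $\Psi(y)=\int\psi(z^2/n_1)\kappa(z-u)\,dz$. This is even and entire in $u$, hence entire in $y$. Differentiating and symmetrising gives

$$\Psi'(y)=\int\psi'(z^2/n_1)\,\kappa_u(z)\,dz,\qquad\kappa_u(z)=\frac{z\{\kappa(z-u)-\kappa(z+u)\}}{2u}.$$

For $|u|\ge1$ bound the two terms of $\kappa_u$ separately, and for $|u|<1$ use the bound on $\kappa'$. This gives $\int|\kappa_u|\le Ce^{|\mathrm{Im}\,u|}$ for complex $u$, which proves part 1.

For real $u\ge0$ the same bounds give $\int|z^2-u^2|\,|\kappa_u(z)|\,dz\le C(1+u)$. Also $\int\kappa_u=1$. In part 2, Markov's inequality therefore gives $|\Psi'(y)-1|\le C(1+u)/(n_1\sigma)$, which is at most $1/2$ for large $C_0$.

For part 3, put $F(z)=\Psi(z/n_0)$. We have shown that

$$|F(z)|\le C\|\psi\|_\infty e^{\omega|\mathrm{Im}\sqrt z|},\qquad|F'(z)|\le Cn_0^{-1}e^{\omega|\mathrm{Im}\sqrt z|}.$$

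Cauchy's estimate on circles of radius $j$ shows that the sequence $F^{(j)}(0)$ is bounded. Thus $X=\sum_jF^{(j)}(0)\binom Nj$ is square integrable, with mean $F(\lambda)$, where $\lambda=n_0y$.

The case $\lambda=0$ is trivial. For $\lambda>0$, the Charlier polynomials $\partial_\lambda^j\mathrm{Poi}(N;\lambda)/\mathrm{Poi}(N;\lambda)$ form a complete orthogonal system with squared norms $j!/\lambda^j$. Parseval's identity gives

$$\operatorname{Var}X=\sum_{j\ge1}\frac{\lambda^jF^{(j)}(\lambda)^2}{j!}=\mathbb E\big|F(\lambda+\sqrt\lambda\,\zeta)-F(\lambda)\big|^2,$$

where $\zeta$ is a standard complex Gaussian, so that $\mathbb E|\zeta|^{2j}=j!$. On the segment from $\lambda$ to $\lambda+\sqrt\lambda\zeta$ we have $|\mathrm{Im}\sqrt z|\le|z-\lambda|/\sqrt\lambda\le|\zeta|$. The increment of $F$ is thus at most

$$Ce^{\omega|\zeta|}\min\big(\sqrt\lambda\,|\zeta|/n_0,\ \|\psi\|_\infty\big).$$

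Squaring and using $2\omega|\zeta|\le2\omega^2+|\zeta|^2/2$ proves part 3. ∎

*Step 1: a population comparison.* Fix $g$ and set $L=r/\tau\ge1$. For $a\ne b$ in $\mathcal P_K$, put $v=b-a$, $\delta=\|v\|$ and

$$\sigma_i=|v_i|+C_0\Big(\frac{a_i+b_i}{n_1}+\frac1{n_1^2}\Big)^{1/2},\qquad G=\frac{2\sum_i\sigma_i}\delta,\qquad t_i=[Gv_i/\sigma_i]_1.$$

Let $\Psi_i$ be the smoothing of $y\mapsto[y-(a_i+b_i)/2]_{\sigma_i}$, and put $\gamma_i=\Psi_i(\bar g_i)-\Psi_i(a_i)$. Define

$$U=\sum_it_i\gamma_i,\qquad Q=\sum_i\gamma_i^2/\sigma_i,\qquad S(a,b)=\min\{\delta,\max(4|U|,LQ)\},$$

and $S(a,a)=0$. Here $U$ tests $a$ against $b$, while $Q$ measures the lack of fit of $a$.

We have $|\gamma_i|\le2\sigma_i$ and $\sum_i|\gamma_i|\le C\|\bar g-a\|$. Thus $U$ and $Q$ are bounded by an absolute constant, and

$$S(a,b)\le CL\|\bar g-a\|. \tag{14}$$

Cells with $|t_i|<1$ contribute at most $\sum_i\sigma_i/G=\delta/2$ to $\|v\|$. Part 2 of Lemma 2 therefore gives

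$$U(a,b)+U(b,a)=\sum_it_i\{\Psi_i(b_i)-\Psi_i(a_i)\}\ge\delta/4.$$

Hence $S(a,b)+S(b,a)\ge\delta$.

*Step 2: stability of $S$.* Suppose that $\|a-a'\|\le\epsilon$ and $\|b-b'\|\le\epsilon$. We claim that

$$|S(a,b)-S(a',b')|\le Cr. \tag{15}$$

We have $|\delta-\delta'|\le2\epsilon\le2r$, so we may assume that $\delta>4r$. Each $\sigma_i$ is $C$-Lipschitz in $(a_i,b_i)$. So is $\gamma_i$, by (13) and part 1 of Lemma 2. The function $\gamma^2/\sigma$ is Lipschitz on the cone $|\gamma|\le2\sigma$. Consequently

$$\|\sigma-\sigma'\|+\|\gamma-\gamma'\|+|Q-Q'|\le C\epsilon,\qquad L|Q-Q'|\le Cr.$$

If $LQ\ge\delta$, both values of $S$ are within $Cr$ of $\delta$. It remains to bound $|U-U'|$ when $Q<\delta/L$.

Since $\sigma_it_i=[Gv_i]_{\sigma_i}$ and $G\ge2$, inequality (9) gives

$$\sum_i\sigma_i|t_i-t_i'|\le\|Gv-G'v'\|+2\|\sigma-\sigma'\|\le CG\epsilon.$$

Write $w=w_{n_1}$, so that $G\le C(1+w/\delta)$. If $\delta\ge w$, then $\sum_i|t_i-t_i'||\gamma_i|\le C\epsilon$. If $\delta<w$, the Cauchy–Schwarz inequality and $|t_i-t_i'|\le2$ give

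$$\sum_i|t_i-t_i'||\gamma_i|\le C(G\epsilon Q)^{1/2}\le C(\epsilon w/L)^{1/2}=C(\epsilon\tau w/r)^{1/2}\le Cr.$$

In both cases $|U-U'|\le Cr$, which proves (15).

*Step 3: estimation.* Take $2k+1$ disjoint blocks of $8n_0$ observations. From each block draw two independent samples of $\mathrm{Poi}(n_0)$ size, ignoring for the moment that the block may run out. Lemma 2 gives unbiased estimators $X_i,X_i'$ of $\gamma_i$, all mutually independent.

The statistics $\sum_it_iX_i$ and $\sum_iX_iX_i'/\sigma_i$ are unbiased for $U$ and $Q$. Since

$$\operatorname{Var}(X_iX_i')=\operatorname{Var}X_i\,(\operatorname{Var}X_i+2\gamma_i^2)\le Ce^{4\omega^2}\sigma_i^2\,\bar g_i/n_0,$$

both have variance at most $Ce^{4\omega^2}/n_0\le C\tau^2$.

Clip both statistics to the bounded range of their targets. Return zero if the block runs out, which has probability at most $1/(18n_0)$ by Chebyshev's inequality. The mean squared errors remain at most $C\tau^2$.

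The median over blocks has error above $t$ with probability at most $2^{2k+1}(C\tau^2/t^2)^{k+1}$. Its error therefore has $k$th absolute moment at most $(C\tau)^k$. Averaging over the Poisson sample sizes preserves this bound. Call the resulting functions of the data $\hat U$ and $\hat Q$, and substitute them into $S$ to obtain $\hat S$. Then

$$\{\mathbb E_g|\hat S(a,b)-S(a,b)|^k\}^{1/k}\le CL\tau=Cr. \tag{16}$$

*Step 4: the rule.* Apply (2) to

$$\hat T_f(\theta,\theta')=A\{\hat S(\bar f_\theta,\bar f_{\theta'})+r\}+\alpha.$$

Let $T^\circ$ be the same expression with $S$ in place of $\hat S$, and put $m^\circ=\int f_\theta\,d\pi_{T^\circ}$. By Step 1, $T^\circ$ separates $f$.

By (15) and (16), both $\mathbb E_g\|\hat T_f-T^\circ\|_k$ and $\mathbb E_g\|\hat T_h-T^\circ\|_k$ are at most $CAr$. Inequality (4) then places $m_f$ and $m_h$ within $CAkr$ of $m^\circ$ in expectation. Finally, (3) and (14) give $\|m^\circ-g\|\le CA(L\eta+r)+C\alpha$. ∎

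### 7.4 A construction for the lower bounds

For each of our classes, every rule satisfies

$$\mathcal I_c\ge\mathcal I_a\ge c\epsilon,\qquad\mathcal E\ge cn^{-1/2}. \tag{17}$$

The first bound follows by comparing two models with $f_0=f_1$ and $h_0=h_1$. The second is Le Cam's two-point bound, applied to members at distance of order $n^{-1/2}$ whose Kullback–Leibler divergence is at most $1/(2n)$.

Let $u_0,\dots,u_K$ be distributions such that $u_1,\dots,u_K$ are mutually singular, and all give zero mass to some set of $u_0$-probability at least $c_0>0$. Put $\Lambda=100n$ and $\lambda=\Lambda/K$. For $y\in[-\lambda,\infty)^K$, let $P(y)$ be the distribution proportional to

$$\Lambda u_0+\sum_{i=1}^K(\lambda+y_i)u_i.$$

We use three choices.

- For $\mathcal P_{K+1}$, take distinct point masses. Replacing $K$ by $K-1$ affects only constants.
- For $\mathcal B$, take $u_i$ uniform on $[i,i+1)$.
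- For $\mathcal H$, let $K$ be a $p$th power. Fix a smooth density $\varphi\le2$ with compact support in $(0,1)^p$. Divide $[0,1]^p$ into $K$ equal cubes with lower corners $z_i$, and put $\varphi_i(x)=\varphi(K^{1/p}(x-z_i))$. Take $u_i=K\varphi_i$ and $u_0=2-\sum_i\varphi_i$. Then $P(y)\propto2+\sum_i(y_i/\lambda)\varphi_i$, which belongs to $\mathcal H$ provided that

$$\max_i|y_i|/\lambda\le cK^{-s/p}. \tag{18}$$

For $0<\delta\le1/2$ put $y_*=\delta\lambda$. To each $\xi\in\{0,1\}^K$ attach the model

$$f^\xi=\big(P(y_*\xi),\,P(y_*(1-\xi))\big),$$

and write $m_\xi$ for its predictive. We have

$$\|P(y)-P(y')\|\le2\|y-y'\|/\Lambda,\qquad\|f_0^\xi-f_1^\xi\|\ge c_0\delta/12. \tag{19}$$

The first inequality is (9). For the second, divide the two unnormalised measures by $\Lambda$. They have masses $Z,Z'\in[2,3]$, are at distance $\delta$, and agree on a set of mass at least $c_0$. Thus $\Delta=\|f_0^\xi-f_1^\xi\|$ satisfies $\Delta\ge c_0|1/Z-1/Z'|$ and $\delta/3\le\Delta+3|1/Z-1/Z'|$.

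We generate data as follows. Draw independent counts $N_0\sim\mathrm{Poi}(\Lambda)$ and $N_i\sim\mathrm{Poi}(\lambda+y_i)$. Draw $N_i$ points from each $u_i$, shuffle them and keep the first $n$. If there are fewer than $n$ points, return a fixed dataset. This happens with probability below $0.02$, and otherwise we have a sample from $P(y)$. Given the counts, the procedure does not depend on $y$.

By Markov's inequality, a nonnegative statistic with $\mathbb E_{P(y)}$-expectation at most $r$ exceeds $100r$ on these data with probability at most $0.03$.

### 7.5 Proofs of Theorems 2 and 3

**Lemma 3** (Two readings of one dataset). Let $\delta\le1/2$, and for $\mathcal H$ let $\delta\le cK^{-s/p}$. For every rule there are two-point models $f,h$ in the class and a dataset such that

$$d(f,h)\le C\delta^2/w_n,\qquad c\delta\le\mathcal E+\|m_f-m_h\|+d(f,h).$$

*Proof.* Let $p_0$ and $p_1$ be the Poisson mass functions with means $\lambda$ and $\lambda+y_*$. Give $(\xi_i,N_i)$ the mass function $(j,N)\mapsto p_j(N)/2$, and give $(\xi_i',N_i)$ the mass function $(j,N)\mapsto p_{1-j}(N)/2$. The marginals of $N_i$ agree. Couple $\xi_i$ and $\xi_i'$ maximally given $N_i$, independently over $i$. Then

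$$\Pr(\xi_i\ne\xi_i')=\mathrm{TVD}(p_0,p_1)\le\min(y_*,\,y_*/\sqrt\lambda)\le C\delta/w_n.$$

By (19), $\mathbb E\,d(f^\xi,f^{\xi'})\le C\delta^2/w_n$.

Given $\xi$, the data are generated from $f_0^\xi$. Given $\xi'$, they are generated from $f_1^{\xi'}$. So with probability at least $0.9$,

$$\|m_\xi-f_0^\xi\|\le100\mathcal E,\qquad\|m_{\xi'}-f_1^{\xi'}\|\le100\mathcal E,\qquad d(f^\xi,f^{\xi'})\le C\delta^2/w_n.$$

The triangle inequality and (19) complete the proof. ∎

*Proof of Theorem 2.* For the lower bound on $R_c$, take $\delta=c\min\{1,(\epsilon w_n)^{1/2}\}$ in Lemma 3 and use (17). For an $L$-Lipschitz rule, take $\delta=c'\min\{1,w_n/L\}$. If $c'$ is small, the last two terms in the lemma sum to at most $c\delta/2$, so $\mathcal E\gtrsim\delta$.

For the upper bounds, apply Theorem 1 with $A=1$, $\alpha=0$ and $k=2$. Use the tuning constant $\max\{1,(w_n/\epsilon)^{1/2}\}$ for $R_c$, and $L/C$ for the Lipschitz statement. ∎

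*Proof of Theorem 3.* We verify Condition 1 by a standard binning argument (see Arias-Castro, Pelletier and Saligrama, 2018). Divide $[0,1]^p$ into $K$ equal cubes, and each cube into $\lceil s\rceil^p$ equal subcubes. On each cube, a difference of two members of $\mathcal H$ is uniformly within $CK^{-s/p}$ of a polynomial of degree below $\lceil s\rceil$.

Such a polynomial is determined by its integrals over the subcubes. In one dimension, vanishing integrals would give it $\lceil s\rceil$ roots, and the general case follows by taking tensor products. Equivalence of norms and scaling now give Condition 1 for the subcubes, with $A=C$ and $\alpha=CK^{-s/p}$.

Theorem 1 and Lemma 3 therefore show, for every $p$th power $K$, that

$$\min\{K^{-s/p},(\epsilon w_n)^{1/2}\}\lesssim R_c(\mathcal H)\lesssim\epsilon+n^{-1/2}+K^{-s/p}+(\epsilon w_n)^{1/2}.$$

The choice $K\asymp\min\{(n/\epsilon^2)^{p/(4s+p)},(n/\epsilon)^{p/(2s+p)}\}$ balances the last two terms. With (17), this gives the first claim. For the second, replace $(\epsilon w_n)^{1/2}$ by $w_n/L$, omit the term $\epsilon$, and take $K\asymp\min\{(nL^2)^{p/(2s+p)},(nL)^{p/(s+p)}\}$. ∎

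### 7.6 Proofs of Theorem 5 and Corollary 1

Put $M=200\delta/\epsilon$. In proving that $R_a\gtrsim\delta$ we may assume that $M\ge2$ and $\delta\ge n^{-1/2}$, by (17).

Call distributions $\mu,\nu$ on $[-\lambda,\infty)$ *admissible* if

$$\int|y-y_*|\,d\mu\le y_*/M,\qquad\nu(\{0\})\ge1-1/M.$$

For $\mathcal H$ we also require $y_*$ and both supports to satisfy (18). Write $p_\mu=\int\mathrm{Poi}(\lambda+y)\,\mu(dy)$, and define $p_\nu$ likewise.

**Lemma 4** (Hidden misspecification). If $\mu,\nu$ are admissible and $\mathrm{TVD}(p_\mu^{\otimes K},p_\nu^{\otimes K})\le0.1$, then $R_a\ge c\delta$.

*Proof.* Take a rule with $\mathcal E,\mathcal I_a\le r$. Draw $\xi$ uniformly and $Y_i\sim\mu$ independently, and generate data from $P(y)$ with $y_i=\xi_iY_i$.

The model $h=(P(y),f_1^\xi)$ is correctly specified, and (19) gives $\mathbb E\,d(h,f^\xi)\le\delta/M\le\epsilon/100$. Apply the learning bound to $h$ and the stability bound to the pair $h,f^\xi$. Except with probability $0.07$,

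$$\|m_\xi-f_0^\xi\|\le200r+\epsilon. \tag{20}$$

This event depends only on $\xi$ and the data. It therefore fails with probability at most $0.17$ if we draw the $Y_i$ from $\nu$ instead, which we now do.

Write $Y_i=I_iY_i'$, with independent factors and $I_i\sim\mathrm{Bernoulli}(1/M)$. Obtain $\xi'$ by flipping $\xi_i$ whenever $I_i=1$. Then $\xi'$ is uniform and independent of $(I,Y')$, and

$$y_i=\xi_iY_i=(1-\xi_i')Y_i.$$

The argument for (20), with the two members of the model interchanged, thus applies to the same data. It gives $\|m_{\xi'}-f_1^{\xi'}\|\le200r+\epsilon$ except with probability $0.17$.

Finally, $\mathbb E\,d(f^\xi,f^{\xi'})\le2\delta/M=\epsilon/100$. Condition on $(\xi,I,Y')$ and apply stability with $g=P(y)$. Except with probability $0.04$, we have $d(f^\xi,f^{\xi'})\le\epsilon$ and $\|m_\xi-m_{\xi'}\|\le100r$.

All these events hold together with positive probability. By (19), $c_0\delta/12\le500r+3\epsilon$, and (17) completes the proof. ∎

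**Lemma 5** (Matching moments). Let $J\ge1$ be an integer, $B=\sqrt{\lambda J}+J$ and $B_-=\min(\lambda,B)$. If $\delta^3\le c\epsilon^2w_{nJ}$, there are $\mu,\nu$ on $[-B_-,B]$ that satisfy the two admissibility inequalities and have equal moments up to order $50J$.

*Proof.* For a polynomial $\Gamma$ of degree at most $j$ on $[l,l']$, the Bernstein and Markov inequalities state that

$$|\Gamma'(y)|\le\|\Gamma\|_\infty\min\Big\{\frac j{\sqrt{(y-l)(l'-y)}},\ \frac{2j^2}{l'-l}\Big\}.$$

Take $j=50J$ on $[-B_-,B]$, and note that $B_-B\ge\lambda J$. With $\sigma=B/(10^4J)$ we obtain

$$|\Gamma'|\le\|\Gamma\|_\infty/\sigma\quad\text{on }[-B_-/2,B/2]. \tag{21}$$

For small $c$, the hypothesis gives $8M^2y_*\le\sigma$. Since also $y_*\le\lambda/2$, the interval in (21) contains $[-y_*,2My_*]$.

The moment vectors of the permitted $\mu$ and of the permitted $\nu$ form two compact convex sets. If these are disjoint, some polynomial $\Gamma$ of degree at most $50J$ satisfies $\int\Gamma\,d\mu>\int\Gamma\,d\nu$ for all permitted pairs. Taking point masses at $y_*$ and $0$, we may normalise so that $\Gamma(0)=0$ and $\Gamma(y_*)=1$.

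Moving mass $1/M$ of $\nu$ from $0$ to $y$ shows that $\Gamma(y)<M$. Moving mass $\min\{1,y_*/(M|y-y_*|)\}$ of $\mu$ from $y_*$ to $y$ shows that $\Gamma(y)\ge-M|y-y_*|/y_*$.

Write $\Gamma(y)=y\Gamma_1(y)$, so that $\Gamma_1(y_*)=1/y_*$. For $|y|\ge y_*$, these two bounds give $|\Gamma_1(y)|\le2M/y_*$. For $|y|<y_*$, (21) gives $|\Gamma_1(y)|\le1/y_*+\|\Gamma_1\|_\infty/2$. Hence $\|\Gamma_1\|_\infty\le2M/y_*$. Using (21) again,

$$\Gamma_1(2My_*)\ge\frac1{y_*}-\frac{4M^2}\sigma\ge\frac1{2y_*}.$$

Thus $\Gamma(2My_*)\ge M$, a contradiction. ∎

*Proof of Theorem 5.* The bound (7) is Theorem 4 with $A=1$, $\alpha=0$ and $k=2$.

For the lower bounds we use the following identity, valid for compactly supported $\mu,\nu$ and any $z>0$:

$$\sum_N\frac{\{p_\mu(N)-p_\nu(N)\}^2}{\mathrm{Poi}(N;z)}=\sum_{j\ge1}\frac{\{\int(\lambda+y-z)^j\,d(\mu-\nu)\}^2}{j!\,z^j}. \tag{22}$$

It follows by expanding $\sum_N\mathrm{Poi}(N;a)\mathrm{Poi}(N;b)/\mathrm{Poi}(N;z)=e^{(a-z)(b-z)/z}$.

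(a) Use Lemma 5 with $J=\lceil\log(2+K)\rceil$, and take $z=\lambda+J$. On the supports, $|\lambda+y-z|\le3\sqrt{zJ}$. Hence (22) is at most

$$4\sum_{j>50J}(9J)^j/j!\le4\cdot2^{-50J}.$$

By Cauchy–Schwarz, $\mathrm{TVD}(p_\mu^{\otimes K},p_\nu^{\otimes K})\le K2^{-25J}\le0.1$. Lemma 4 proves (8).

(b) Suppose that $n\ge K\ell$. Use Lemma 5 with $J=\lceil\ell\rceil\le\lambda$, and take $z=\lambda$. Now $\lambda\le B^2\le4\lambda J$. The common second moment of $\mu$ and $\nu$ is at most $2y_*^2+4By_*/M\le5By_*/M$. For $j\ge2$, their $j$th moments therefore differ by at most $10B^{j-1}y_*/M$.

Since $y_*/M=\epsilon\lambda/200$, (22) is at most $\epsilon^2\lambda2^{-50J}/400$. Admissibility gives $p_\nu\ge\mathrm{Poi}(\lambda)/2$, so

$$K\chi^2(p_\mu\|p_\nu)\le n\epsilon^22^{-50J}\le0.02.$$

The Kullback–Leibler divergence is additive over products and is bounded by $\chi^2$. Pinsker's inequality and Lemma 4 give $R_a\gtrsim(\epsilon^2w_{n\ell})^{1/3}$.

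(c) Still assuming that $n\ge K\ell$, take $\delta^3=c\epsilon\sqrt K/n$. Let $\mu$ be the point mass at $y_*$. Let $\nu$ put mass $1/M$ at $My_*$ and the rest at zero. Their means agree. For small $c$,

$$t=M^2y_*^2/\lambda\le Cc^2/(n\delta^2)\le1.$$

With $z=\lambda$, (22) is at most $M^{-2}\sum_{j\ge2}t^j/j!\le t^2/M^2$. Therefore

$$K\chi^2(p_\mu\|p_\nu)\le C\delta^6n^2/(\epsilon^2K)\le0.02,$$

and Lemma 4 gives $R_a\gtrsim(\epsilon\sqrt K/n)^{1/3}$.

If $n\ge K\ell$, then $n^{-1/2}w_{n\ell}\lesssim\sqrt K/n$, so (b), (c) and (17) match (7). If $n\epsilon^2\ge K^{1/10}$, then $\epsilon\ge n^{-1/2}$ and $\ell\gtrsim\log(2+K)$, so (a) and (17) match (7). ∎

*Proof of Corollary 1.* For $\mathcal B$, argument (a) is available for every $K$. As $K\to\infty$ we have $w_{nJ}\to\infty$, so we may take $\delta=1/2$.

For $\mathcal H$, we may assume by (17) that $n$ is large. Let $K$ be a $p$th power comparable to a small multiple of $(n/\log n)^{p/(2s+p)}$. Then $B/\lambda\le2\sqrt{J/\lambda}\le cK^{-s/p}$, so (18) holds throughout argument (a). Since $w_{nJ}\gtrsim n^{-s/(2s+p)}/\log n$, the result follows. ∎
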